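# Exact Sample Sizes for the Existence of Non-Convex Penalized Multi-Attribute Differential Graph Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a log-sum or SCAD penalty, the D-trace objective for a differential graph need not be bounded below. We ask how many samples it takes for the objective to have a minimizer on a given graph. Suppose there are $m$ attributes per node and $s$ nonzero blocks. Under explicit degree conditions, we prove that a minimizer exists almost surely if the two sample sizes satisfy $n_xn_y\ge m^2s$. Otherwise the objective is almost surely unbounded below, for every penalty level. With equal sample sizes the threshold is exactly $\lceil m\sqrt s\rceil$, whereas the existing analysis requires at least order $m^3s^2\ln p$ samples on $p$ nodes. We also find the threshold when symmetry is imposed before optimization rather than afterwards. For large graphs without diagonal blocks that meet the degree conditions, it is smaller by a factor $\sqrt2$. For all remaining graphs, both thresholds are determined within a factor of two. The data need only have a joint density.

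## I. Introduction

A multi-attribute Gaussian graphical model attaches an $m$-dimensional vector to each of $p$ nodes. Two nodes are adjacent when the corresponding $m\times m$ block of the precision matrix is nonzero [3]. For two populations with precision matrices $\Omega_x$ and $\Omega_y$, the differential graph records the nonzero blocks of $\Omega_y-\Omega_x$.

Tugnait [1] estimates this difference by minimizing a D-trace loss plus a group log-sum or smoothly clipped absolute deviation (SCAD) penalty. The minimization is over all square matrices, and the result is symmetrized at the end. The analysis passes through the problem restricted to the true edge set. The same kind of restricted problem arises when a selected graph is refitted.

Both penalties grow more slowly than any linear function. Unlike the lasso, they cannot compensate for a direction along which the loss decreases linearly, however large the tuning parameter is. Two questions therefore come before any question of accuracy. For which sample sizes does the estimator on a given graph exist? And does postponing the symmetrization cost samples?

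### A. Related Work

Strict convexity of the restricted loss is shown in [1, Lemma 1(ii)], with high probability, for sample sizes at least of order $m^3s^2\ln p$. Other analyses of direct difference estimators [2], [4]–[7] aim at error bounds, and give sufficient sample sizes rather than existence thresholds. Dasarathy et al. [8] recover a matrix $\Delta$ with well-spread support from a sketch $A\Delta B^\top$ whose size is within logarithmic factors of the sparsity, using random binary $A$ and $B$.

For a single graphical model, existence thresholds have been studied for maximum likelihood [9], [10] and score matching [11]. They are related to graph rigidity [10]. We know of no such threshold for a differential graph.

Without the symmetry constraint, our problem reduces to linear independence of tensors $\xi_i\otimes\zeta_j$ formed from generic vectors. Brakensiek et al. [12] show that this matroid is dual to bipartite rigidity [13]. The characterizations collected in [12, Table 2] require one sample size to be at most three, or within two of the number of variables. Connectivity conditions for bipartite rigidity are given in [14].

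The closest statement in spirit concerns a different matroid, that of bar-joint rigidity. Krivelevich, Lew and Michaeli [15] conjectured that a minimum degree condition and an edge count force rigidity; see also [16], [17]. Theorem 2 below contains a bipartite counterpart, and also covers unequal sample sizes and hubs. Theorem 3 concerns the tensors $\xi_i\otimes\zeta_j+\xi_j\otimes\zeta_i$, for which we know of no earlier results.

Our proofs bound the dimension of families of orthogonal representations of graphs, in the sense of [18]. Lemma 2 adapts the entropy argument of Kahn [19] and Galvin and Tetali [20], with transcendence degree in place of entropy. Lemma 3 uses a random vertex order, as Villányi [21] does for rigidity. Lemma 4 is a quantitative form of a degree-plus-degeneracy bound of the kind in Kapon [22].

### B. Our Contributions

Theorem 1 shows that, for every graph, either the restricted loss is almost surely strictly convex, or the penalized objective is almost surely unbounded below. Theorems 2 and 3 show that a parameter count decides between these alternatives, without and with the symmetry constraint, respectively.

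Each of Theorems 2 and 3 holds under either of two degree conditions. The first involves only the maximum degree, and its constant is best possible. The second admits hubs of almost the largest degree compatible with existence.

### C. Outline and Notation

Sec. II states the problem, Sec. III gives the results, and Sec. IV gives examples and proves sharpness. The theorems are proved in Appendices A–C.

We write $[p]=\{1,\dots,p\}$, $t_+=\max(t,0)$ and $n=\min(n_x,n_y)$. The $j$th standard basis vector is $e_j$. The $(k,\ell)$th $m\times m$ block of $\Delta\in\mathbb R^{mp\times mp}$ is $\Delta^{(k\ell)}$.

## II. Penalized D-Trace Loss on a Given Graph

Let the rows of $X\in\mathbb R^{n_x\times mp}$ and $Y\in\mathbb R^{n_y\times mp}$ be the two samples. Denote their columns by $\xi_i$ and $\zeta_j$, respectively. We assume only that $(X,Y)$ has a Lebesgue density. This covers independent Gaussian samples with arbitrary positive definite covariances, and also nondegenerate paired or serially dependent data.

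With $\hat\Sigma_x=X^\top X/n_x$ and $\hat\Sigma_y=Y^\top Y/n_y$, the D-trace loss is
$$
L(\Delta)=\tfrac12\operatorname{tr}(\hat\Sigma_x\Delta\hat\Sigma_y\Delta^\top)-\operatorname{tr}\big(\Delta(\hat\Sigma_x-\hat\Sigma_y)\big)
=\frac{\|X\Delta Y^\top\|_F^2}{2n_xn_y}-b(\Delta), \tag{1}
$$
where $b(\Delta)=\operatorname{tr}(X\Delta X^\top)/n_x-\operatorname{tr}(Y\Delta Y^\top)/n_y$. The penalized objective is
$$
L_\lambda(\Delta)=L(\Delta)+\sum_{k,\ell=1}^p\rho_\lambda\big(\|\Delta^{(k\ell)}\|_F\big).
$$
We call $\rho_\lambda$ *sublinear* if it is continuous and nonnegative and $\rho_\lambda(u)/u\to0$ as $u\to\infty$. The log-sum penalty $\lambda\epsilon\ln(1+|u|/\epsilon)$ is sublinear. So are the zero penalty and SCAD, which is constant for $|u|\ge a\lambda$.

A graph is given by a nonempty symmetric set $S\subseteq[p]\times[p]$ of ordered pairs. Let $s=|S|$, and let $s_0$ be the number of diagonal pairs in $S$. The degree of node $k$ is $|\{\ell:(k,\ell)\in S\}|$, and $d$ is the maximum degree.

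Let $h$ be the smallest positive integer such that at most $h$ nodes have degree greater than $h$. This is the h-index of the degree sequence. It can be much smaller than $d$ when there are few hubs.

We minimize over one of the two spaces
$$
\mathcal U=\{\Delta:\Delta^{(k\ell)}=0\text{ for }(k,\ell)\notin S\},\qquad
\mathcal U_{\rm sym}=\{\Delta\in\mathcal U:\Delta=\Delta^\top\}.
$$
Their dimensions are $m^2s$ and
$$
q=\tfrac12(m^2s+ms_0),
$$
respectively. The restricted problem of [1] uses $\mathcal U$. On $\mathcal U_{\rm sym}$, the loss (1) agrees with the symmetrized loss of [4].

## III. Theoretical Analysis

*Theorem 1.* Fix $S$, $m$, $n_x$ and $n_y$, and let $\mathcal V$ be $\mathcal U$ or $\mathcal U_{\rm sym}$. Exactly one of the following holds.

(i) Almost surely, $\Delta\mapsto X\Delta Y^\top$ is injective on $\mathcal V$. Then $L$ is strictly convex on $\mathcal V$, and $L_\lambda$ attains its minimum on $\mathcal V$ for every sublinear penalty.

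(ii) Almost surely, some $\Delta\in\mathcal V$ has $X\Delta Y^\top=0$ and $b(\Delta)>0$. Then $\inf_{\mathcal V}L_\lambda=-\infty$ for every sublinear penalty. $\bullet$

The proof is in Appendix A. In case (i) we call $(n_x,n_y)$ *admissible* for $\mathcal V$. Admissibility is preserved when samples are added or $S$ is made smaller.

Admissibility clearly requires $n_xn_y\ge\dim\mathcal V$. It also requires
$$
n\ge md\quad\text{for }\mathcal U,\qquad\qquad n_x+n_y\ge md+1\quad\text{for }\mathcal U_{\rm sym}. \tag{2}
$$
To see this, take a variable $i$ at a node of degree $d$. The matrices in $\mathcal U$ supported on row $i$ form a space of dimension $md$, whose image has dimension at most $n_y$. Column $i$ gives the same bound with $n_x$. The matrices in $\mathcal U_{\rm sym}$ supported on row and column $i$ also form a space of dimension $md$. Its image lies in $\{\xi_ig^\top+f\zeta_i^\top\}$, which has dimension at most $n_x+n_y-1$.

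The next two theorems show that a moderate strengthening of (2) leaves the parameter count as the only obstruction.

*Theorem 2.* Suppose that at least one of the following holds:
$$
\text{(a)}\ \ \frac{n_xn_y}{n_x+n_y}\ge md,\qquad\qquad\text{(b)}\ \ n\ge m(d+3h).
$$
Then $(n_x,n_y)$ is admissible for $\mathcal U$ if and only if $n_xn_y\ge m^2s$. $\bullet$

*Theorem 3.* Suppose that at least one of the following holds:
$$
\text{(a)}\ \ n\ge md\ \text{ and }\ \max(n_x,n_y)>md,\qquad\qquad\text{(b)}\ \ 2n\ge m(d+3h).
$$
Then $(n_x,n_y)$ is admissible for $\mathcal U_{\rm sym}$ if and only if $n_xn_y\ge q$. $\bullet$

Both are proved in Appendix C. Let $n^*$ and $n^*_{\rm sym}$ be the least $n$ for which $(n,n)$ is admissible for $\mathcal U$ and $\mathcal U_{\rm sym}$, respectively. Combining the theorems with (2) gives the following.

*Corollary 1.* Put $\bar d=d+\min(d,3h)$. For every graph,
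$$
m\max(\sqrt s,\,d)\le n^*\le\max\big(\lceil m\sqrt s\rceil,\ m\bar d\big),
$$
$$
\max\Big(\sqrt q,\ \frac{md+1}2\Big)\le n^*_{\rm sym}\le\max\Big(\lceil\sqrt q\rceil,\ \Big\lfloor\frac{m\bar d}2\Big\rfloor+1\Big).
$$
In particular, if $\bar d\le\sqrt s$, then
$$
n^*=\lceil m\sqrt s\rceil\qquad\text{and}\qquad n^*_{\rm sym}=\lceil\sqrt q\rceil.\quad\bullet
$$

*Remark 1. The cost of late symmetrization.* If $\bar d\le\sqrt s$ and $s_0=0$, then $n^*/n^*_{\rm sym}\to\sqrt2$ as $s\to\infty$. If hubs dominate, in the sense that $d\ge2\sqrt s$ and $h/d\to0$, the ratio tends to $2$. Between the two thresholds the symmetric estimator exists, while the unsymmetrized objective has no minimizer to symmetrize. $\Box$

*Remark 2. The unrestricted objective.* For $S=[p]\times[p]$, the sample sizes are admissible for $\mathcal U$ exactly when $n\ge mp$. Necessity is (2), and sufficiency holds because $X$ and $Y$ then have full column rank. Thus, for $n<mp$, the unrestricted log-sum and SCAD objectives are almost surely unbounded below. In that regime, the global statements of [1, Lemma 1(i) and Theorem 2] cannot hold without restricting $\Delta$.

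The thresholds also constrain stationary points of the unrestricted objective. Let $\hat\Delta$ be any such point for SCAD, and suppose that $\|\hat\Delta^{(k\ell)}\|_F\ge a\lambda$ for all $(k,\ell)\in S$. Then $\nabla L(\hat\Delta)$ vanishes on $S$. By (1), $b(\Delta)=0$ for every $\Delta\in\mathcal U$ with $X\Delta Y^\top=0$, which excludes case (ii) of Theorem 1. Hence, below the threshold for $S$, almost surely no stationary point leaves all blocks of $S$ unshrunk. $\Box$

*Remark 3. Matrix completion.* For $n_x=n_y=n$, the proof of Theorem 2(a) uses neither the symmetry nor the block structure of the support. Together with the duality in [12, Theorem 1.1(3)], it gives the following statement. Delete at most $n^2$ entries from a generic $N\times N$ matrix of rank $N-n$, with at most $n/2$ deleted from any row or column. Then only finitely many completions of that rank exist, however the deleted entries are arranged. $\Box$

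## IV. Examples

### A. Disjoint Cliques and Sharpness

Let $S$ consist of $k\ge2$ disjoint cliques of $d$ nodes each, including diagonal pairs, and put $D=md$.

If $n<D$, some $f\ne0$ supported on one clique has $Xf=0$ or $Yf=0$. Then $Xff^\top Y^\top=0$, so the sample sizes are not admissible for either space. The requirement $n\ge md$ in Theorem 3(a) therefore cannot be lowered, however large the other sample is.

Next suppose that $n\ge D$ and
$$
n_x<kD,\qquad (k-1)n_y<kD. \tag{3}
$$
The columns of $Y$ belonging to one clique almost surely span a subspace of codimension $n_y-D$. Since $k(n_y-D)<n_y$, these $k$ subspaces share a vector $y_0\ne0$. Write $y_0=Yg_t$ with $g_t$ supported on clique $t$. Since $n_x<kD$, there are vectors $f_t$ supported on the respective cliques, not all zero, with $\sum_tXf_t=0$. Then $\Delta=\sum_tf_tg_t^\top$ is nonzero and $X\Delta Y^\top=0$. So (3) rules out admissibility for $\mathcal U$.

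When $k-1$ divides $D$, the pair $(kD,\,kD/(k-1))$ satisfies Theorem 2(a) with equality and is admissible. Removing one sample from each group destroys admissibility, although the parameter count still holds for large $D$.

Finally, take $k=2$ and add isolated diagonal pairs. Together with Corollary 1, this shows that for all $s\ge2d^2$, the largest $n^*$ among graphs with parameters $s$ and $d$ is exactly
$$
\max\big(\lceil m\sqrt s\rceil,\ 2md\big).
$$

### B. Numerical Values

Table I lists thresholds for $p=100$ and $m=4$, the dimensions simulated in [1]. All values follow from the results above, without simulation.

**Table I.** Exact thresholds. The first four graphs have no diagonal pairs.

| Differential graph | $s$ | $n^*$ | $n^*_{\rm sym}$ |
|---|---|---|---|
| Cycle | 200 | 57 | 40 |
| Spanning tree of eight paths joined at one node | 198 | 57 | 40 |
| $10\times10$ grid | 360 | 76 | 54 |
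| Any graph with 250 edges and $d\le11$ | 500 | 90 | 64 |
| Two disjoint 10-cliques with diagonal pairs | 200 | 80 | 41 |
| All pairs | 10000 | 400 | 400 |

## V. Conclusions

Existence of the log-sum or SCAD penalized D-trace estimator on a given graph does not depend on the penalty level or the covariances. Under the degree conditions of Theorems 2 and 3, it is decided by comparing $n_xn_y$ with the number of free parameters. Imposing symmetry before optimization can nearly halve the required sample size.

These are thresholds for existence, and we make no claim about estimation error near them. Outside the degree conditions, Corollary 1 gives bounds rather than exact values. We have also not decided whether Theorem 3(a) extends to the boundary case $n_x=n_y=md$.

## Appendix A. Proof of Theorem 1

Let $Z$ be $X$ stacked above $Y$. Consider the two linear maps
$$
\Delta\mapsto X\Delta Y^\top\qquad\text{and}\qquad\Delta\mapsto\big(X\Delta Y^\top,\,b(\Delta)\big)
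$$
on $\mathcal V$. Their coefficients are polynomials in $Z$. Let $\mathcal O$ be the set of $Z$ at which both maps have their maximum ranks and all square submatrices of $Z$ are nonsingular. This set is open, and its complement has measure zero. Write $\mathcal K(Z)$ for the kernel of the first map. Its dimension is constant on $\mathcal O$.

If that dimension is zero, then $L$ is a strictly convex quadratic on $\mathcal V$. Hence $L_\lambda$ is continuous and coercive, and (i) holds.

If the two maximum ranks differ, then for each $Z\in\mathcal O$ some $\Delta\in\mathcal K(Z)$ has $b(\Delta)>0$. In that case $L_\lambda(t\Delta)=-tb(\Delta)+o(t)\to-\infty$, and (ii) holds.

It remains to exclude the possibility that $\mathcal K(Z)\ne\{0\}$ and $b$ vanishes on $\mathcal K(Z)$, for all $Z\in\mathcal O$. Suppose this happens. Replacing $X$ by $GX$, with $G$ near the identity, keeps $Z$ in $\mathcal O$ and leaves the kernel unchanged. So for $\Delta\in\mathcal K(Z)$, the quantity $\operatorname{tr}(G^\top G\,X\Delta X^\top)$ is locally constant in $G$. The same argument applies to $Y$. Therefore
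$$
X\Delta X^\top\text{ and }Y\Delta Y^\top\text{ are antisymmetric for all }Z\in\mathcal O,\ \Delta\in\mathcal K(Z). \tag{4}
$$

*The case $\mathcal V=\mathcal U$.* Let $\Delta\in\mathcal K(Z)$. For a diagonal matrix $E$ near the identity, $\Delta E$ lies in the kernel at $(X,YE^{-1})$. By (4), $X\Delta EX^\top$ is antisymmetric. By linearity, this holds for every diagonal $E$.

Taking $E=e_je_j^\top$ shows that $(X\Delta e_j)\xi_j^\top$ is antisymmetric and of rank at most one, hence zero. Since $\xi_j\neq0$, we get $X\Delta=0$. Scaling rows instead of columns gives $\Delta Y^\top=0$. Both identities hold for every element of the kernel.

Now choose $\Delta\in\mathcal K(Z)$ and $j$ with $\Delta e_j\ne0$. Since $X\Delta=0$, the matrix $\Delta'=\Delta e_je_j^\top$ is in $\mathcal K(Z)$. But $\Delta'Y^\top=\Delta e_j\zeta_j^\top\ne0$, a contradiction.

*The case $\mathcal V=\mathcal U_{\rm sym}$.* Here (4) gives $Z\Delta Z^\top=0$ for every $\Delta\in\mathcal K(Z)$. For $w=(w_x,w_y)\in\mathbb R^{n_x+n_y}$, put $\bar w=(w_x,-w_y)$. Then
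$$
w\bar w^\top+\bar ww^\top=2\begin{bmatrix}w_xw_x^\top&0\\0&-w_yw_y^\top\end{bmatrix}. \tag{5}
$$
If (5) equals $Z\Delta'Z^\top$ for some $\Delta'\in\mathcal V$, then $\Delta'\in\mathcal K(Z)$, and so $w=0$.

Choose $\Delta\in\mathcal K(Z)$ and $j$ with $\Delta e_j\ne0$. Put $w=Z\Delta e_j$ and $Z(t)=Z-t\bar we_j^\top$. The kernel has constant dimension near $Z$, so there is a differentiable path $\Delta(t)\in\mathcal K(Z(t))$ with $\Delta(0)=\Delta$. Differentiating $Z(t)\Delta(t)Z(t)^\top=0$ at $t=0$ shows that $Z\dot\Delta(0)Z^\top$ equals (5). Hence $Z\Delta e_j=0$.

The columns of $Z$ indexed by the support of $\Delta e_j$ are thus dependent. All square submatrices of $Z$ are nonsingular, so these columns span $\mathbb R^{n_x+n_y}$. Now take $w=Ze_j\ne0$, and choose $f$ supported on those indices with $Zf=\bar w$. Then $\Delta'=fe_j^\top+e_jf^\top$ lies in $\mathcal V$, and $Z\Delta'Z^\top$ equals (5). This is a contradiction. $\blacksquare$

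## Appendix B. Technical Lemmas

The plan is as follows. If the parameter count holds but injectivity fails, then certain projections of generic data satisfy an orthogonality relation on every edge. Lemma 1 bounds the number of algebraic relations that such projections can satisfy. Lemmas 2–4 show that the edges force more than this number.

For a subfield $K\subseteq\mathbb R$ and a finite list $z$ of real numbers, define the *deficiency*
$$
\delta(z\mid K)=(\text{length of }z)-\operatorname{trdeg}_KK(z)\ \ge0 .
$$
A list of vectors is treated as the list of its entries. We use three facts.

**(D1)** $\delta(z,z'\mid K)=\delta(z\mid K)+\delta(z'\mid K(z))$. This is additivity of transcendence degree. In particular, passing to a sublist cannot increase the deficiency.

**(D2)** Let $W\subseteq\mathbb R^R$ be spanned by vectors with entries in $K$, and let $w\in W$. Then $\delta(w\mid K)\ge R-\dim W$. The inequality is strict if some polynomial over $K$ vanishes at $w$ but not on all of $W$. Both claims follow by expanding $w$ in a basis of $W$ with entries in $K$.

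**(D3)** Let the entries of $z$ be algebraically independent over $\mathbb Q$, and let $A$ be a matrix over $K$ with full row rank. Then $\delta(Az\mid K)\le\operatorname{trdeg}_{\mathbb Q}K$. Indeed, additivity gives $\delta(z\mid K)\le\operatorname{trdeg}_{\mathbb Q}K$. Complete $A$ to an invertible matrix $\tilde A$ over $K$. Then $K(\tilde Az)=K(z)$, and $Az$ is a sublist of $\tilde Az$.

Suppose that $\dim\mathcal V\le n_xn_y$. Start with the set of scalar positions in the blocks of $S$. Add $n_xn_y-\dim\mathcal V$ diagonal positions $(i,i)$ on new indices, and call the resulting set $T$. Each row and each column of $T$ has at most $md$ positions.

*Lemma 1.* Suppose that $\dim\mathcal V\le n_xn_y$, but $(n_x,n_y)$ is not admissible for $\mathcal V$. Then there are an integer $1\le r\le n$, vectors $u_i,v_i\in\mathbb R^r$, and subfields $K_0,K$ of $\mathbb R$, such that
$$
\delta(v\mid K_0)\le r(n_y-r), \tag{6}
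$$
$$
\delta(u,v\mid K)<r(n_x+n_y-r)=n_xn_y-(n_x-r)(n_y-r). \tag{7}
$$
Moreover, for all $(i,j)\in T$,
$$
u_i^\top v_j=0\ \text{ if }\mathcal V=\mathcal U,\qquad\qquad u_i^\top v_j+u_j^\top v_i=0\ \text{ if }\mathcal V=\mathcal U_{\rm sym}.
$$

*Proof.* By Appendix A, the map $\Delta\mapsto X\Delta Y^\top$ is not injective on $\mathcal V$ for any $(X,Y)$. Choose columns $\xi_i,\zeta_i$, including columns for the new indices, whose entries are algebraically independent over $\mathbb Q$.

Enlarge $\mathcal V$ by the new diagonal positions. The map is now between spaces of equal dimension $n_xn_y$, so it is not surjective. Thus some nonzero $M\in\mathbb R^{n_x\times n_y}$ satisfies
$$
\sum_{i,j}\Delta_{ij}\,\xi_i^\top M\zeta_j=0
$$
for every $\Delta$ in the enlarged space.

Let $r=\operatorname{rank}M$. Factor $M=P^\top Q$, where $P$ and $Q$ have $r$ rows and $Q$ is in reduced row echelon form. Rescale $M$ so that one entry of $P$ equals $1$. Let $K_0$ be generated over $\mathbb Q$ by the entries of $Q$, and $K$ by the entries of $P$ and $Q$. Their transcendence degrees are at most $r(n_y-r)$ and $r(n_y-r)+rn_x-1$, respectively. Put $u_i=P\xi_i$ and $v_i=Q\zeta_i$, and apply (D3). $\blacksquare$

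Now let $G$ be a finite graph with $e$ edges. Loops are allowed. A loop counts as one edge and adds one to the degree. Fix a nondegenerate symmetric bilinear form on $\mathbb R^R$ with rational coefficients. An *orthogonal representation* of $G$ assigns a vector $w_i\in\mathbb R^R$ to each vertex, so that $w_i$ and $w_j$ are orthogonal whenever $ij$ is an edge.

Let $N_i$ be the set of neighbors of $i$ other than $i$. Put $\sigma_i=1$ if $i$ has a loop, and $\sigma_i=0$ otherwise. Given a field $K$ and an order $\prec$ on the vertices, define
$$
\delta_j=\delta\big(w_j\mid K(w_l:l\prec j)\big),\qquad
W_{ij}=\operatorname{span}\{w_l:l\in N_i,\ l\prec j\},\qquad
\kappa_{ij}=\dim W_{ij}.
$$
By (D1), $\delta(w\mid K)=\sum_j\delta_j$. Call $j\in N_i$ *redundant for $i$* if $w_j\in W_{ij}$. Then (D2) gives
$$
\delta_j\ge\kappa_{jj},\qquad\text{and}\qquad\delta_j\ge\kappa_{jj}+\sigma_j\ \text{ if }\kappa_{jj}<R/2, \tag{8}
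$$
$$
\delta_j\ge R-\kappa_{ij}\ \text{ if }j\text{ is redundant for }i. \tag{9}
$$
For (8), note that $w_j\in W_{jj}^\perp$. A loop makes the quadratic form vanish at $w_j$, and a nondegenerate form cannot vanish on a subspace of dimension greater than $R/2$.

*Lemma 2.* Let $T'$ be a nonempty finite set of positions with at most $D$ in each row and each column, where $D$ is a positive real number. Suppose that $u_i,v_j\in\mathbb R^r$ satisfy $u_i^\top v_j=0$ for all $(i,j)\in T'$. Then there is $\tau\in[0,1]$ such that, for every subfield $K$ of $\mathbb R$,
$$
\delta(v\mid K)\ge|T'|(1-\tau)\Big(\frac rD-\tau\Big), \tag{10}
$$
$$
\delta(u,v\mid K)\ge|T'|\Big[\tau+(1-\tau)\Big(\frac rD-\tau\Big)\Big]\ge|T'|\Big(\frac rD-\frac{r^2}{4D^2}\Big). \tag{11}
$$

*Proof.* The vectors form an orthogonal representation of the bipartite graph with edge set $T'$. Order all the $v_j$ before all the $u_i$.

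For a row $i$ with $d_i\ge1$ positions, let $t_i$ be the rank of $\{v_j:(i,j)\in T'\}$. Put $\tau_i=t_i/d_i$ and $\tau=\sum_it_i/|T'|$. Exactly $d_i-t_i$ columns are redundant for row $i$. By (9), each of them has deficiency at least $r-t_i$. A column meets at most $D$ rows, so
$$
\delta(v\mid K)\ge\frac1D\sum_i(d_i-t_i)(r-t_i)\ge\sum_id_i(1-\tau_i)\Big(\frac rD-\tau_i\Big).
$$
Jensen's inequality, with weights $d_i/|T'|$, gives (10).

By (8), the vectors $u_i$ contribute at least $\sum_it_i=|T'|\tau$ more. This gives the first bound in (11). Minimizing over real $\tau$ gives the second. $\blacksquare$

*Lemma 3.* Let $1\le r\le D$ be integers, and let $G$ have maximum degree at most $D$. Every orthogonal representation of $G$ in $\mathbb R^{2r}$ satisfies $\delta(w\mid K)\ge ce$, where
$$
c=1-\Big(1-\frac rD\Big)\Big(1-\frac r{D+1}\Big)=\frac2{D(D+1)}\sum_{t=1}^D\min(t,r).
$$

*Proof.* Put $f_j=\min(r,\sigma_j+\kappa_{jj})$. For $j\in N_i$, put $g_{ij}=(r-\sigma_i-\kappa_{ij})_+$ if $j$ is redundant for $i$, and $g_{ij}=0$ otherwise.

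By (8), $\delta_j\ge f_j$. If $g_{ij}>0$, then (9) gives $\delta_j\ge r+g_{ij}$. So $\delta_j\ge f_j+g_{ij}$ for every $i\in N_j$. The weights $\omega_i=1/(D+1-\sigma_i)$ are at most $1/D$, so they sum to at most one over $N_j$. Hence $\delta_j\ge f_j+\sum_{i\in N_j}\omega_ig_{ij}$. Summing over $j$ gives
$$
\delta(w\mid K)\ge\sum_iF_i,\qquad F_i=f_i+\omega_i\sum_{j\in N_i}g_{ij}.
$$
Choose the order uniformly at random. Since $e=\sum_i(\sigma_i+|N_i|/2)$, it suffices to show that
$$
\mathbb EF_i\ge c\,(\sigma_i+|N_i|/2). \tag{12}
$$

Fix $i$, drop its subscript, and put $k=|N_i|\le D-\sigma$. For $0\le t\le k$, let
$$
\phi_t=\min\big(r,\ \sigma+\text{rank of the vectors at the first }t\text{ members of }N_i\big).
$$
This sequence starts at $\sigma$, has increments $0$ or $1$, and ends at a nonrandom value $\sigma+\nu$ with $0\le\nu\le k$. Put $\gamma=\sigma+\nu/2$.

The number of neighbors preceding $i$ is uniform on $\{0,\dots,k\}$ and independent of their relative order. Therefore
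$$
\mathbb Ef_i=\frac1{k+1}\sum_{t=0}^k\mathbb E\phi_t .
$$
Rank truncated at $r-\sigma$ is subadditive. Applying this to the first $t$ and the last $k-t$ neighbors gives $\mathbb E\phi_t+\mathbb E\phi_{k-t}\ge2\sigma+\nu$. Consequently $\mathbb Ef_i\ge\gamma$.

The sum $\sum_jg_{ij}$ equals the sum of $r-\phi_t$ over the $k-\nu$ steps with $\phi_t=\phi_{t-1}$. The remaining terms of the sequence are $\sigma,\sigma+1,\dots,\sigma+\nu$. So for every order,
$$
\sum_{j\in N_i}g_{ij}+\sum_{t=0}^k\phi_t=(\nu+1)\gamma+(k-\nu)r .
$$
Since $\omega(k+1)\le1$, we obtain
$$
\mathbb EF_i=\big(1-\omega(k+1)\big)\mathbb Ef_i+\omega\big[(\nu+1)\gamma+(k-\nu)r\big]
\ \ge\ \gamma+\omega(k-\nu)(r-\gamma). \tag{13}
$$

For fixed $\sigma$ and $\nu$, the right sides of (12) and (13) are affine in $k$. It is enough to compare them at $k=\nu$ and at $k=D-\sigma$. At $k=\nu$ they equal $c\gamma$ and $\gamma$, and $c\le1$. At $k=D-\sigma$ we have $\omega(k+1)=1$, so the right side of (13) equals
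$$
\omega\Big[\sum_{t=\sigma}^{\sigma+\nu}t+(D-\sigma-\nu)r\Big]\ \ge\ \omega\sum_{t=\sigma}^D\min(t,r)=\frac{c\,(D+\sigma)}2=c\Big(\sigma+\frac k2\Big).
$$
This proves (12). $\blacksquare$

*Lemma 4.* Suppose that the vertices of $G$ can be ordered so that each has at most $\eta$ earlier neighbors, and let $R>2\eta$. Every orthogonal representation of $G$ in $\mathbb R^R$ satisfies
$$
\delta(w\mid K)\ge e-\sum_i(\deg i+\eta-R)_+ .
$$

*Proof.* Use the given order. Let $B$ be the set of vertices that are redundant for some later neighbor. By (9), $\delta_i\ge R-\eta$ for each $i\in B$.

For $j\notin B$, the earlier neighbors of $j$ outside $B$ are not redundant for $j$, so their vectors are linearly independent. Also $\kappa_{jj}\le\eta<R/2$. By (8), $\delta_j$ is at least their number plus $\sigma_j$.

Thus $\sum_{j\notin B}\delta_j$ is at least the number of edges with no endpoint in $B$. That number is at least $e-\sum_{i\in B}\deg i$. Adding the contributions from $B$ completes the proof. $\blacksquare$

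## Appendix C. Proofs of Theorems 2 and 3

Only sufficiency of the parameter count needs proof. In each case we suppose that it fails, take the vectors of Lemma 1, and contradict (6) or (7).

For the conditions (b), put $D=md$ and $\eta=mh$. Call a scalar index a *hub* if its row of $T$ has more than $\eta$ positions. There are at most $\eta$ hubs.

*Proof of Theorem 2.* Here $|T|=n_xn_y$.

*(a)* Transposing $\Delta$ exchanges the roles of $X$ and $Y$, so we may assume $n_y\le n_x$. Put $\alpha=r/n_x$ and $\beta=r/n_y$. Then $0<\alpha\le\beta\le1$.

Apply Lemma 2 to $T$ with $D=n_xn_y/(n_x+n_y)$, so that $r/D=\alpha+\beta$. By (7) and (11),
$$
\tau+(1-\tau)(\alpha+\beta-\tau)<\alpha+\beta-\alpha\beta .
$$
This says that $(\tau-\alpha)(\tau-\beta)<0$, and hence $\tau<\beta$. Now (10) gives
$$
\delta(v\mid K_0)\ge n_xn_y(1-\tau)(\alpha+\beta-\tau)>n_xn_y(1-\beta)\alpha=r(n_y-r),
$$
contradicting (6).

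*(b)* We have $n\ge D+3\eta$. If $D<3\eta$, then $n>2D$ and condition (a) holds. So assume $D\ge3\eta$.

First suppose that $r>2\eta$. In the bipartite graph of $T$, place the hub rows and hub columns first. Each vertex then has at most $\eta$ earlier neighbors. Only the hub rows and columns, at most $2\eta$ in all, contribute to the sum in Lemma 4. Hence
$$
\delta(u,v\mid K)\ge n_xn_y-2\eta(D+\eta-r)_+\ge n_xn_y-2\eta(n-r-2\eta)_+\ge n_xn_y-(n-r)^2 .
$$
This contradicts (7).

Now suppose that $r\le2\eta$. We have
$$
(n_x-2\eta)(n_y-2\eta)\ge(D+\eta)^2\ge2\eta D+4\eta^2,
$$
and so $n_xn_y-2\eta D\ge2\eta(n_x+n_y)$. Deleting the hub rows and columns therefore leaves at least $2\eta(n_x+n_y)$ positions, with at most $\eta$ in each row and column. Apply (11) to these positions, with $\eta$ in place of $D$:
$$
\delta(u,v\mid K)\ge2\eta(n_x+n_y)\,\frac r\eta\Big(1-\frac r{4\eta}\Big)\ge r(n_x+n_y).
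$$
This also contradicts (7). $\blacksquare$

*Proof of Theorem 3.* Regard $T$ as an undirected graph with loops. It has $e=n_xn_y$ edges and maximum degree at most $D=md$. The vectors $w_i=(u_i,v_i)\in\mathbb R^{2r}$ form an orthogonal representation for the nondegenerate form
$$
\big\langle(u,v),(u',v')\big\rangle=u^\top v'+u'^\top v .
$$

*(a)* Suppose that $r\le D$. One sample size is at least $D$ and the other is at least $D+1$. So Lemma 3 gives
$$
\delta(w\mid K)\ge n_xn_y\Big[1-\Big(1-\frac r{n_x}\Big)\Big(1-\frac r{n_y}\Big)\Big]=r(n_x+n_y-r).
$$
If $r>D$, apply Lemma 3 with $r$ in place of $D$ to get $\delta(w\mid K)\ge n_xn_y$. Both conclusions contradict (7).

*(b)* We have $2n\ge D+3\eta$. If $D<3\eta$, then $n>D$ and condition (a) holds. So assume $D\ge3\eta$.

First suppose that $r>\eta$. Place the hubs first and apply Lemma 4 with $R=2r$:
$$
\delta(w\mid K)\ge n_xn_y-\eta(D+\eta-2r)_+\ge n_xn_y-2\eta(n-r-\eta)_+\ge n_xn_y-(n-r)^2 .
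$$
This contradicts (7).

Now suppose that $r\le\eta$. We have
$$
(n_x-\eta)(n_y-\eta)\ge\tfrac14(D+\eta)^2\ge\eta(D+\eta),
$$
and so $n_xn_y-\eta D\ge\eta(n_x+n_y)$. Deleting the hubs therefore leaves at least $\eta(n_x+n_y)$ edges, with maximum degree at most $\eta$. In Lemma 3, with $\eta$ in place of $D$, we have $c\ge r/\eta$. Hence $\delta(w\mid K)\ge r(n_x+n_y)$, contradicting (7). $\blacksquare$
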